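\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\reff}{r_{\mathrm{eff}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hT}{\widehat{\Theta}}
\newcommand{\hS}{\widehat{\Sigma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{The Price of Latent Variables in Gaussian Graphical Models:\\
Effective Rank, Factor Strength and Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A latent variable Gaussian graphical model (LVGGM) has a $p\times p$ precision
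matrix equal to an $s$-sparse matrix minus a matrix of rank $r$. Meng, Eriksson
and Hero stated the squared Frobenius error rate $(s+\reff\,r)\log p/n$ for this
model, where $\reff$ is the effective rank of the covariance. We determine how
much a concentrated spectrum can help. For a well-conditioned sparse part and
factor strengths $\gamma_1,\dots,\gamma_r\ge1$, the minimax risk has order
\[
\min\Big\{p,\frac{s\log p}{n}\Big\}+\sum_{j=1}^r\min\Big\{1,\frac{p}{n\gamma_j}\Big\}.
\]
No incoherence is assumed, and $n$ may be as small as $8r$. Thus a small
effective rank alone gives no improvement, and the stated rate can be too small
by a factor $p/\log p$. When all factors are strong, the latent variables are
statistically free. Under the planted clique hypothesis, they are not free in
polynomial time. Over a wide range of parameters, efficient estimators pay
$p^{-o(1)}r\min\{1,p/n\}$, the price of weak factors, even if the loadings are
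known. For $n\le p$ a convex program matches this bound.
\end{abstract}

\section{Introduction}

Estimating a large precision matrix from few samples requires structure.
Sparsity is the usual choice, but a few unobserved factors acting on many
variables will destroy it. The LVGGM of Chandrasekaran, Parrilo and
Willsky~\cite{cpw} accounts for such factors by requiring sparsity only after
conditioning on them. With $n$ samples, $p$ observed variables, $r$ latent
variables and $s$ nonzero entries in the conditional precision matrix, a
parameter count suggests a squared Frobenius error of $(s\log p+rp)/n$. The term
$rp/n$ is the price of the latent variables.

Meng, Eriksson and Hero~\cite{meh} observed that strong factors make the
effective rank $\reff=\tr(\Sigma)/\|\Sigma\|$ of the covariance $\Sigma$ much
smaller than $p$. They summarized their analysis by the squared error rate
\begin{equation}\label{eq:meh}
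\frac{(s+\reff\,r)\log p}{n},
\end{equation}
in which the price falls from $rp/n$ to about $r\,\reff/n$. We ask how much of
this reduction is available to any estimator, and how much to an efficient one.

Our first result is the minimax rate for every profile of factor strengths
(Theorem~\ref{thm:minimax}). A factor of strength $\gamma$ costs
$\min\{1,p/(n\gamma)\}$, and the costs add. One strong factor can force
$\reff\le2$ without making the others any cheaper, so \eqref{eq:meh} is
unattainable in general. If the strengths are comparable, \eqref{eq:meh} is
attainable and can sometimes be improved by a polynomial factor.

Our second result is a computational obstruction to this gain
(Theorem~\ref{thm:hard}). A strong factor hides one direction of the conditional
model. That direction then acts on the other variables as a weak factor with
sparse loadings, and such factors are hard to find. For example, let $n=p$,
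$s=3p$ and $r=\sqrt p$, with all strengths a large multiple of $p$. Both
\eqref{eq:meh} and the minimax risk have order $\log p$. Under the planted clique
hypothesis, the best polynomial-time risk is $p^{1/2-o(1)}$.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup}
defines the problem. Section~\ref{sec:results} states the bounds,
Section~\ref{sec:examples} compares them on examples, and
Section~\ref{sec:conclusions} concludes. Full proofs are in the Appendix. We write
$\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius
norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for entrywise norms.

\section{Background and Related Work}\label{sec:related}

The guarantees of~\cite{cpw} require $n\gtrsim p$ and identifiability of the two
components. In discussing that paper, Giraud and Tsybakov~\cite{gt} asked for
optimal rates over classes defined by sparsity and rank, and for results when
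$p\gg n$. They also warned that the constants depend on $\|\Sigma\|$. Xu, Ma and
Gu~\cite{xmg} obtain the rate $(s\log p+rp)/n$ under a bounded spectrum and a
spikiness condition. The minimax results of~\cite{anw,chaifan} concern directly
observed noisy matrices with a non-spiky or incoherent low-rank part. The recent
converses of Peng and Shen~\cite{pengshen} concern graph and inertia recovery.
Principal components have been used to remove strong factors before fitting a
graph~\cite{wfo,leeseregina}, with upper bounds under eigengap or pervasiveness
conditions. We know of no earlier matching bounds for the LVGGM as a function of
the factor strengths.

The expression $p/(n\gamma)$ is familiar from eigenvector estimation in the
spiked model with white noise~\cite{bjnp,cmw}, and the sparse term is the usual
one~\cite{clz}. Our statistical lower bounds use the standard methods of those
papers. The new point is that the sum of the two terms is attainable when the
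sparse part is unknown and possibly unidentifiable, there is no eigengap, and
$n\ll p$. The proof adapts the resilience criterion of Steinhardt, Charikar and
Valiant~\cite{scv}. We discard a subspace of the sample space where they discard
a subset of the samples.

Planted clique lower bounds for sparse PCA begin with Berthet and
Rigollet~\cite{br} and were developed in~\cite{gmz,bbh,bb19}; see~\cite{bh} for a
recent account. We borrow the conversion of bits to Gaussians, cloning and the
planting of diagonals from~\cite{mawu,bbh,bb19}, and noise compensation
from~\cite{bb20}. Our reduction is self-contained because we need every ratio
$n/p$. Multiple planted cliques are studied in~\cite{kvwx}. Chen~\cite{chen}
proves hardness of separating a low-rank matrix from a sparse one, and Kelner et
al.~\cite{kkmr} give low-degree evidence for a gap in graph learning. Our bound
concerns only the marginal precision matrix. The estimator need not separate its
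components or find the graph.

\section{Problem Setup}\label{sec:setup}

\subsection{Latent Variable Gaussian Graphical Models}

We observe $n$ independent samples from $\cN(0,\Sigma)$, where
\[
\Sigma=G+S^{-1},\qquad G\succeq0,\qquad \rank G\le r.
\]
Here $G$ is the covariance due to the latent variables, and $S$ is the
conditional precision matrix. The target is $\Theta=\Sigma^{-1}$. By the Woodbury
identity, $\Theta=S-L$ with $0\preceq L\preceq S$ and $\rank L\le r$. We assume
that $S$ belongs to
\[
\cS=\{S=S^T:\ \tfrac12I\preceq S\preceq2I,\ S\text{ has at most }s\text{ nonzero entries}\}.
\]
Nothing is assumed about the size or the eigenvectors of $G$. Throughout, we fix
$\alpha\in(0,1)$, put $\nu=\min\{n,p\}$, and assume
\begin{equation}\label{eq:range}
1\le r\le \nu/8,\qquad 3p\le s\le p^{2-\alpha},\qquad n\le p^{1/\alpha},
\qquad p\ge p_0(\alpha).
\end{equation}
The constants $c,C>0$, and those implicit in $\asymp$, depend only on $\alpha$.

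\subsection{Factor Strengths}

The \emph{strengths} $g_1\ge\dots\ge g_r\ge0$ are the $r$ largest eigenvalues of
$G$. For $\gamma_1\ge\dots\ge\gamma_r\ge1$, let $\cP(\gamma)$ be the class of
models with $S\in\cS$ and $\gamma_j\le g_j\le2\gamma_j$ for all $j$. Define
\[
\psi=\min\Big\{p,\frac{s\log p}{n}\Big\},\qquad
\pi(g)=\sum_{j=1}^r\min\Big\{1,\frac{p}{n(1+g_j)}\Big\}.
\]

\subsection{The Fisher Information Assumptions}

We treat \eqref{eq:meh} as a rate, with constants that do not grow with $p$. Our
lower bounds do not contradict the formal statement of~\cite[Theorem~2]{meh}, for
two reasons. First, one of its constants contains the factor
$\|\Sigma\|=\tr(\Sigma)/\reff$, which is at least $p/(2\reff)$ on our class.

Second, its two assumptions cannot hold together. Let
$\mathcal F=\Sigma\otimes\Sigma$. The restricted Fisher eigenvalue assumption
gives a number $\kappa>0$ that bounds some Rayleigh quotients of $\mathcal F$
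from below, so $\kappa\le\|\mathcal F\|$. The structural Fisher incoherence
assumption involves two orthogonal projections $P_E$ and $P_U$. It implies
$\|P\mathcal FQ\|\le\kappa/400$ for all $P\in\{P_E,I-P_E\}$ and
$Q\in\{P_U,I-P_U\}$. These four operators sum to $\mathcal F$, which gives
$\kappa\le\kappa/100$. We therefore impose neither assumption.

\subsection{Model of Computation}

Algorithms may be randomized and may depend nonuniformly on the parameters of the
problem. As is customary in Gaussian reductions, we treat sampling and the usual
operations of numerical linear algebra as exact. Only the computational lower
bounds use the following hypothesis.

\begin{assumption}[Planted clique]\label{ass:pc}
Fix $\beta\in(0,1/2)$. No polynomial-time test distinguishes the random graph
$G(N,1/2)$ from the same graph with a uniformly placed clique of size
$\lfloor N^{1/2-\beta}\rfloor$, with both error probabilities tending to zero
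along an infinite sequence of $N$.
\end{assumption}

\section{Error Bounds on LVGGM Estimation}\label{sec:results}

\subsection{The Minimax Rate}

\begin{thm}\label{thm:minimax}
(a) There is an estimator, depending only on $s$ and $r$, such that for every
$S\in\cS$ and every $G\succeq0$ of rank at most $r$,
\[
\E\|\hT-\Theta\|_F^2\le C\,(\psi+\pi(g)).
\]
(b) For all $\gamma_1\ge\dots\ge\gamma_r\ge1$,
\[
\inf_{\hT}\sup_{\cP(\gamma)}\E\|\hT-\Theta\|_F^2\ge c\,(\psi+\pi(\gamma)).
\]
Hence the minimax risk over $\cP(\gamma)$ has order $\psi+\pi(\gamma)$.
\end{thm}

\begin{proof}[Proof sketch]
For (a), half of the data is used to build one candidate for each point of a net
of $\cS$. Some candidate has squared error of order $\pi(g)$. We must then select
a candidate in Frobenius norm without paying for all $rp$ loadings. When
$n\gtrsim p$, we use the inverse sample covariance of the second half. When
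$n\lesssim p$, we condition on the leading principal components of the first
half. The resulting data matrix is a well-conditioned Gaussian sample plus a
matrix of rank $O(\pi(g))$. The row space of that perturbation lies in $\R^n$, so
it has only $O(n\pi(g))$ parameters, and searching over it costs $O(\pi(g))$.
Part (b) uses Assouad's and Fano's methods. See Appendices~\ref{app:upper}
and~\ref{app:lower}.
\end{proof}

\begin{cor}\label{cor:reff}
For $r\ge2$, the minimax risk over models with $\reff\le2$ has order
$\psi+r\min\{1,p/n\}$. This is also its order with no restriction on $\reff$.
\end{cor}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:minimax}(a). For the lower bound,
take $\gamma=(4p,1,\dots,1)$. On $\cP(\gamma)$ we have
$\reff\le(g_1+2r+2p)/g_1\le2$, and $\pi(\gamma)\ge(r-1)\min\{1,p/(2n)\}$.
\end{proof}

Three consequences locate \eqref{eq:meh} relative to the minimax rate.
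\begin{itemize}
\item Let $s=3p$, $r=\lfloor p/8\rfloor$, $n\ge p$ and $\reff\le2$. Then
\eqref{eq:meh} has order $p\log p/n$. The minimax risk has order $p^2/n$, as for
an unstructured precision matrix.
\item Suppose $\gamma_1\le K\gamma_r$. On $\cP(\gamma)$ we have
$\reff\ge p/(4+4\gamma_1)$, so $\pi(g)\le4Kr\,\reff/n$. Thus \eqref{eq:meh} is
attainable for comparable strengths, with no incoherence.
\item If $g_r\ge r$, then $\pi(g)\le p/n\le\psi$. The latent variables then have
no effect on the rate, and the term $\reff\,r$ in \eqref{eq:meh} can be deleted.
\end{itemize}

\subsection{The Polynomial-Time Rate}

For a group size $b\ge1$, let $v_j$ be the indicator of the $j$th block of $b$
consecutive coordinates, scaled to unit length. Put
\[
G_{b,\gamma}=\sum_{j=1}^r\gamma_jv_jv_j^T.
\]
Each factor acts equally on its own group, an idealized form of the genre and
sector effects that motivate~\cite{meh}.

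\begin{thm}\label{thm:hard}
Suppose Assumption~\ref{ass:pc} holds, and fix $\epsilon\in(0,1)$. Let
$n,s,r,b,\gamma$ depend on $p$ and satisfy \eqref{eq:range} and
\[
rb\le p/2,\qquad 3rb\sqrt\nu\le s,\qquad \gamma_r\ge n.
\]
Let $G=G_{b,\gamma}$ be known. Then every polynomial-time estimator satisfies,
for all large $p$,
\[
\sup_{S\in\cS}\E\|\hT-\Theta\|_F^2\ \ge\ p^{-\epsilon}\,r\min\{1,p/n\}.
\]
\end{thm}

\begin{proof}[Proof sketch]
Take $S=I-\sum_j\sqrt{a_j}\,(v_ju_j^T+u_jv_j^T)$, where each $u_j$ has somewhat
fewer than $\sqrt\nu$ nonzero entries, all outside the groups. The strong factors
conceal these edges. What remains visible is approximately $-\sum_ja_ju_ju_j^T$ in
$\Theta$. We turn a planted clique into one of the $u_j$ and generate the others
ourselves. By exchangeability, an accurate estimator yields a low-dimensional
subspace that nearly contains the planted vector. Fresh samples projected on that
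subspace reveal the clique. See Appendix~\ref{app:hard}.
\end{proof}

The bound is sharp when there are no more samples than variables.

\begin{thm}\label{thm:easy}
Let $n\le p$. There are a constant $C_1\ge1$ and a polynomial-time estimator such
that $\E\|\hT-\Theta\|_F^2\le C(\psi+r)$ whenever $S\in\cS$ and $g_r\ge C_1p/n$.
\end{thm}

The estimator regresses out $r$ principal components and then solves a spectrally
constrained graphical lasso (Appendix~\ref{app:easy}). Combining the three
theorems, with $b=1$, gives the following.

\begin{cor}\label{cor:gap}
Let $n\le p$, $3r\sqrt n\le s$ and $\gamma_r\ge C_1p$. The minimax risk over
$\cP(\gamma)$ has order $\psi$. A polynomial-time estimator attains $C(\psi+r)$.
Under Assumption~\ref{ass:pc}, none attains $p^{-\epsilon}(\psi+r)$ for any fixed
$\epsilon>0$.
\end{cor}

\section{Examples}\label{sec:examples}

The table evaluates the bounds at $n=p$, up to factors $p^{o(1)}$. In the first
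row $\gamma=(4p,1,\dots,1)$. In the other rows $\gamma_j=C_1p$ for all $j$, and
the last column uses Assumption~\ref{ass:pc}.

\begin{center}
\begin{tabular}{lcccc|ccc}
Strong factors & $s$ & $r$ & $b$ & $\reff$ & Rate \eqref{eq:meh} & Minimax & Polynomial time\\
\hline
one & $3p$ & $p/8$ & & $1$ & $1$ & $p$ & $p$\\
all & $3p$ & $p^{1/2}$ & $1$ & $p^{1/2}$ & $1$ & $1$ & $p^{1/2}$\\
all & $2p^{3/2}$ & $p^{3/4}$ & $p^{1/4}/2$ & $p^{3/4}$ & $p^{1/2}$ & $p^{1/2}$ & $p^{3/4}$\\
all & $2p^{3/2}$ & $p/8$ & $4$ & $p$ & $p$ & $p^{1/2}$ & $p$
\end{tabular}
\end{center}

The rate \eqref{eq:meh} is impossible in the first row. In the next two it is
optimal, but out of reach in polynomial time. In the last it is statistically
loose. In the last two rows, the projection onto the range of $G_{b,\gamma}$ has
diagonal entries at most $2r/p$. So the usual incoherence condition on the
loadings does not remove the computational gap.

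\section{Conclusions}\label{sec:conclusions}

The statistical price of latent variables is $\pi(g)$, which depends on every
factor strength and is not controlled by the effective rank. In the range of
Theorem~\ref{thm:hard}, planted clique hardness prevents efficient estimators from
reducing the weak-factor price by any polynomial factor. We have matched that
bound only for $n\le p$. We have not determined the polynomial-time rate at
intermediate strengths, or under degree bounds that exclude our construction.

\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Standard Facts}

\begin{enumerate}
\item[(F1)] For $a\le b$, the singular values of an $a\times b$ standard Gaussian
matrix lie within $\sqrt a+t$ of $\sqrt b$ with probability at least
$1-2e^{-t^2/2}$~\cite{ds}.
\item[(F2)] For a standard Gaussian vector $z$, with probability at least
$1-2e^{-x}$ we have $|z^TAz-\tr A|\le C(\|A\|_F\sqrt x+\|A\|x)$
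(Hanson--Wright; see~\cite{vershynin}).
\item[(F3)] If $f:\R\to\R$ is $K$-Lipschitz and $A,B$ are symmetric, then
$\|f(A)-f(B)\|_F\le K\|A-B\|_F$. Indeed, in terms of eigenpairs the squared left
side is $\sum_{i,j}(f(a_i)-f(b_j))^2\langle x_i,y_j\rangle^2$.
\item[(F4)] If $\Xi=\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\succeq-I/2$,
then $\mathrm{KL}(\cN(0,\Sigma_1)\,\|\,\cN(0,\Sigma_0))\le\|\Xi\|_F^2$.
\item[(F5)] If $A_j$ are independent $p\times p$ matrices with
$0\preceq A_j\preceq kI$ and $\sum_j\E A_j\preceq kI$, then
$\Pr(\|\sum_jA_j\|\ge xk)\le p(e/x)^x$ for $x\ge e$~\cite{tropp}.
\item[(F6)] Every $d$-regular bipartite graph has a signed adjacency matrix of
norm at most $2\sqrt d$~\cite{mss}.
\end{enumerate}
Symbols introduced in a proof are local to it.

\section{Proof of Theorem~\ref{thm:minimax}(a)}\label{app:upper}

Let $m=\lfloor n/2\rfloor\ge4r$. Let $X_1,X_2\in\R^{p\times m}$ be disjoint halves
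of the sample, and put $\hS_i=X_iX_i^T/m$. Our estimator always satisfies
$0\preceq\hT\preceq2I$, so its loss is at most $4p$. It therefore suffices to
show that, with probability at least $1-C/n$,
\begin{equation}\label{eq:goal}
\|\hT-\Theta\|_F^2\le C\big(s\log p/n+\pi(g)\big).
\end{equation}
Choose a $1/n$-net $\cT\subset\cS$ in Frobenius norm. There are at most
$(p^2+1)^s$ supports, each needing at most $(1+4n\sqrt p)^s$ points. Hence
$\log|\cT|\le Cs\log p$. Fix $S'\in\cT$ with $\|S'-S\|_F\le1/n$, so that
$\|S'^{-1}-S^{-1}\|_F\le4/n$. All choices below are from semialgebraic sets and
can be made measurably.

\subsection{Three lemmas}

Let $V\in\R^{p\times k}$ have orthonormal columns, and let $V_\perp$ complete it
to an orthogonal matrix. For $T\in\cS$ put
$H(T)=(V_\perp^TT^{-1}V_\perp)^{-1}$. Its spectrum lies in $[1/2,2]$. Block
inversion gives, for any $T\succ0$,
\begin{equation}\label{eq:schur}
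V_\perp(V_\perp^TT^{-1}V_\perp)^{-1}V_\perp^T=T-TV(V^TTV)^{-1}V^TT.
\end{equation}

\begin{lem}\label{lem:approx}
For $k\le r$,
$\ \|\Theta-V_\perp H(S)V_\perp^T\|_F^2\le4(r-k)+16\tr(V^T\Theta V)$.
\end{lem}

\begin{proof}
Let $M=S^{-1/2}LS^{-1/2}$, so that $0\preceq M\preceq I$ and $\rank M\le r$. Let
$P$ project onto the range of $S^{1/2}V$. By \eqref{eq:schur}, the matrix to be
bounded is $S^{1/2}(P-M)S^{1/2}$. Now
\[
\|P-M\|_F^2\le k+r-2\tr(MP)=r-k+2\tr((I-M)P),
\]
and $\tr((I-M)P)=\tr((V^TSV)^{-1}V^T\Theta V)\le2\tr(V^T\Theta V)$. Multiply by
$\|S\|^2\le4$.
\end{proof}

The next lemma selects a precision matrix in Frobenius norm. Its bound does not
depend on the dimension or on the largest covariance eigenvalue.

\begin{lem}\label{lem:select}
Let $\cH$ be a finite set of symmetric matrices with spectra in $[1/2,2]$. Let
$\eta>0$, $t\ge1$ and $N\ge3r$. There is a rule $Y\mapsto\widehat H\in\cH$ with
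the following property. Suppose $Y$ has $N$ independent $\cN(0,\Phi^{-1})$
columns, $\Phi$ has at most $r$ eigenvalues below $1/4$, and
$\|\Phi-H_0\|_F\le\eta$ for some $H_0\in\cH$. Then, with probability at least
$1-e^{-t}$,
\[
\|\widehat H-H_0\|_F^2\le C\Big(\eta^2+\frac{\log|\cH|+t}{N}\Big).
\]
\end{lem}

\begin{proof}
Put $h=\min\{r,\lfloor16\eta^2\rfloor\}$ and
$\delta^2=C_2(\eta^2+(\log|\cH|+t)/N)$, with $C_2$ a large constant. Call
$H\in\cH$ \emph{plausible} if there is a subspace $\mathcal K\subset\R^N$ of
codimension at most $h$ such that
\begin{equation}\label{eq:plausible}
\Big|\frac{\tr(QY^TAYQ)}{\tr Q}-\tr(AH^{-1})\Big|\le\delta\|A\|_F+\delta^2
\end{equation}
for all $A\in\cH-\cH$ and all orthogonal projections $Q$ with range in
$\mathcal K$ and rank at least $N-2h$. The rule returns a plausible element, or
an arbitrary one if there is none.

We first show that $H_0$ is plausible. By the Hoffman--Wielandt inequality and
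the hypothesis, $\Phi$ has at most $h$ eigenvalues below $1/4$. Raise them to
$1/4$ and call the result $\Phi_+$. This is the Frobenius projection onto the
convex set $\{T\succeq I/4\}$, which contains $H_0$. So
$\|\Phi_+-H_0\|_F\le\eta$. The matrix $K=\Phi_+^{-1}$ therefore satisfies
$\|K\|\le4$ and $\|K-H_0^{-1}\|_F\le8\eta$. Also $\Phi^{-1}-K$ is positive
semidefinite of rank at most $h$. We may thus write $Y=Z+Y'$, where $Z$ has
independent $\cN(0,K)$ columns and $\rank Y'\le h$.

For $A\in\cH-\cH$, put $D_A=Z^TAZ-\tr(AK)I_N$. For fixed $B$ with $\|B\|\le1$,
the variable $\tr(BD_A)$ is a centered Gaussian quadratic form with matrix
$B\otimes K^{1/2}AK^{1/2}$. That matrix has Frobenius norm at most
$4\sqrt N\|A\|_F$ and spectral norm at most $6$. By (F2), with probability at
least $1-2e^{-x}$,
\begin{equation}\label{eq:hw}
|\tr(BD_A)|\le C(\sqrt{Nx}\,\|A\|_F+x).
\end{equation}
Apply this to all $A$, to $B=I$, and to $B=U_1U_2^T$ with $U_1,U_2$ in a
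$1/4$-net of the spectral unit ball of $\R^{N\times2h}$. The net has at most
$9^{2hN}$ points. With $x=C(hN+\log|\cH|+t)$, all these bounds hold with
probability at least $1-e^{-t}$.

The supremum of a bilinear form over the ball is at most twice its maximum over
the net. Every projection of rank at least $N-2h$ equals $I-UU^T$ for some $U$ in
the ball. Hence \eqref{eq:hw}, with $3C$ in place of $C$, holds for all these
projections. Their traces are at least $N/3$, and
$|\tr(A(K-H_0^{-1}))|\le8\eta\|A\|_F$. Since $h\le16\eta^2$, we obtain
\eqref{eq:plausible} with $Z$ and $H_0$ in place of $Y$ and $H$. If the range of
$Q$ lies in $\ker Y'$, then $YQ=ZQ$. So $H_0$ is plausible with
$\mathcal K=\ker Y'$.

Now let $H$ also be plausible. Let $Q$ project onto the intersection of the two
subspaces, and take $A=H-H_0$. Subtracting the two instances of
\eqref{eq:plausible} gives
\[
\tfrac14\|A\|_F^2\le\tr(AH_0^{-1}AH^{-1})=\tr(A(H_0^{-1}-H^{-1}))
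\le2\delta\|A\|_F+2\delta^2.
\]
Thus $\|A\|_F\le9\delta$.
\end{proof}

For positive definite matrices, write $A\approx_\varepsilon B$ if
$e^{-\varepsilon}B\preceq A\preceq e^\varepsilon B$. This relation is symmetric
and is preserved by inversion and congruence.

\begin{lem}\label{lem:relative}
Let $T\in\cS$, and let $\Gamma_i=T-L_i\succ0$ with $L_i\succeq0$ and
$\rank L_i\le r$ for $i=1,2$. Suppose $\Gamma_1\approx_\varepsilon\Gamma_2$ with
$\varepsilon\le1$. Then $\|\Gamma_1-\Gamma_2\|_F^2$ is at most $C\varepsilon^2$
times the sum of the $r$ smallest eigenvalues of $\Gamma_1$.
\end{lem}

\begin{proof}
Congruence by $T^{-1/2}$ changes Frobenius norms and ordered eigenvalues by a
factor of at most $2$, so assume $T=I$. Let $P_i$ project onto $r$ eigenvectors
for the smallest eigenvalues of $\Gamma_i$, and put $\Delta=L_2-L_1$. Since
$(I-P_i)L_i=0$, we have $(I-P_1)\Delta(I-P_2)=0$. Therefore
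$\|\Delta\|_F^2\le\|P_1\Delta\|_F^2+\|\Delta P_2\|_F^2$.

For each $i$, write $\Delta=\Gamma_i^{1/2}\Xi_i\Gamma_i^{1/2}$ with
$\|\Xi_i\|\le2\varepsilon$. As $\Gamma_i\preceq I$, this gives
$\|\Delta P_i\|_F^2\le4\varepsilon^2\tr(P_i\Gamma_i)$. Finally,
$\tr(P_2\Gamma_2)\le e\tr(P_1\Gamma_1)$ by monotonicity of eigenvalues.
\end{proof}

\subsection{The case $m<400p$}\label{app:small}

Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\hS_1$. Apply
(F1) to $\Sigma^{-1/2}X_1$ with $t=\sqrt m$. Apply it also, with $t=\sqrt m/4$, to
the projection of that matrix on the top $r$ eigenvectors of $\Sigma$, and use
interlacing. With probability at least $1-4e^{-m/32}$, we obtain
\begin{equation}\label{eq:good}
\hS_1\preceq C\frac pn\Sigma,\qquad
\hat\lambda_j\ge\frac{\lambda_j(\Sigma)}{16}\ge\frac{1+g_j}{32}\quad(j\le r).
\end{equation}
Condition on an $X_1$ satisfying \eqref{eq:good}. Let $k$ be the number of
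$j\le r$ with $\hat\lambda_j\ge p/n$, and let $V$ contain the top $k$
eigenvectors of $\hS_1$. The first bound in \eqref{eq:good} is equivalent to
$\hS_1^{1/2}\Theta\hS_1^{1/2}\preceq C(p/n)I$. Hence
\begin{equation}\label{eq:VTV}
V^T\Theta V\preceq C\frac pn\diag(\hat\lambda_1^{-1},\dots,\hat\lambda_k^{-1}).
\end{equation}
The observable quantity
\[
\hat\pi=\sum_{j\le r}\min\Big\{1,\frac p{n\hat\lambda_j}\Big\}
=r-k+\frac pn\sum_{j\le k}\hat\lambda_j^{-1}
\]
is at most $32\pi(g)$. Lemma~\ref{lem:approx}, \eqref{eq:VTV} and
$\|H(S)-H(S')\|_F\le16/n$ give
\begin{equation}\label{eq:eta}
\|\Theta-V_\perp H(S')V_\perp^T\|_F^2\le\eta^2:=C(\hat\pi+n^{-2}).
\end{equation}

Put $\Phi=V_\perp^T\Theta V_\perp$ and $N=m-k\ge\max\{3r,n/4\}$. By Gaussian
regression, $V_\perp^TX_2=RV^TX_2+E$ for a fixed matrix $R$. Here $E$ is
independent of $V^TX_2$ and has independent $\cN(0,\Phi^{-1})$ columns. Let the
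columns of $O\in\R^{m\times N}$ be an orthonormal basis of $\ker(V^TX_2)$, chosen
as a function of $V^TX_2$. Then
\begin{equation}\label{eq:resid}
Y=V_\perp^TX_2O=EO
\end{equation}
has exactly $N$ independent $\cN(0,\Phi^{-1})$ columns.

Since $\Phi=V_\perp^TSV_\perp-V_\perp^TLV_\perp$, at most $r$ of its eigenvalues
are below $1/2$. By \eqref{eq:eta}, $\|\Phi-H(S')\|_F\le\eta$. Apply
Lemma~\ref{lem:select} with $\cH=\{H(T):T\in\cT\}$ and $t=\log n$, and return
$\hT=V_\perp\widehat HV_\perp^T$. Together with \eqref{eq:eta}, this proves
\eqref{eq:goal}.

\subsection{The case $m\ge400p$}

Put $\varepsilon=10\sqrt{p/m}\le1/2$. For each $T\in\cT$, choose a matrix
$\Gamma_T\approx_\varepsilon\hS_1^{-1}$ such that $T-\Gamma_T$ is positive
semidefinite of rank at most $r$. If there is none, set $\Gamma_T=T$.

Let $\Theta'=(G+S'^{-1})^{-1}$. Then $\|\Theta'-\Theta\|_F\le16/n$ and
$\Theta'\approx_{\varepsilon/2}\Theta$. By (F1),
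$\hS_1\approx_{\varepsilon/2}\Sigma$ with probability at least
$1-2e^{-p/2}\ge1-C/n$. On this event $\Theta'$ is an admissible choice for
$T=S'$, so $\Gamma_{S'}\approx_{2\varepsilon}\Theta'$. The $j$th smallest
eigenvalue of $\Theta'$ is at most $2/(1+g_j)$. Lemma~\ref{lem:relative} now gives
\begin{equation}\label{eq:cand}
\|\Gamma_{S'}-\Theta\|_F^2\le C(\pi(g)+n^{-2}).
\end{equation}

To select a candidate, write $X_2=\Sigma^{1/2}W$ with $W$ standard Gaussian. Let
$\phi(x)=1/\max\{x,1/4\}$ and $F(W)=\phi(WW^T/m)$. By rotation invariance,
$\E F=c_*I$ for a known number $c_*=c_*(m,p)$. Since $\phi(x)\ge1/(x+1/4)$,
Jensen's inequality gives $c_*\ge4/5$.

The function $x\mapsto\phi(x^2)$ is $16$-Lipschitz. Applying (F3) to
$m^{-1/2}\big(\begin{smallmatrix}0&W\\W^T&0\end{smallmatrix}\big)$ shows that $F$
is $C/\sqrt m$-Lipschitz in Frobenius norm. Put
$D=\Theta^{1/2}(F/c_*-I)\Theta^{1/2}$, which has mean zero. Condition on $X_1$.
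Gaussian concentration and a union bound give, with probability at least $1-1/n$,
\[
|\langle D,\Gamma_T-\Gamma_{S'}\rangle|
\le C\sqrt{s\log p/n}\ \|\Gamma_T-\Gamma_{S'}\|_F\qquad\text{for all }T\in\cT.
\]
By (F1), $WW^T/m\succeq I/4$ with probability at least $1-C/n$, and then
$\hS_2^{-1}/c_*=\Theta+D$.

Let $\hT$ be the candidate nearest to $\hS_2^{-1}/c_*$ in Frobenius norm.
Comparing it with $\Gamma_{S'}$ gives
\[
\|\hT-\Gamma_{S'}\|_F^2\le2\langle\Theta+D-\Gamma_{S'},\hT-\Gamma_{S'}\rangle.
\]
Hence $\|\hT-\Gamma_{S'}\|_F\le2\|\Theta-\Gamma_{S'}\|_F+C\sqrt{s\log p/n}$. With
\eqref{eq:cand}, this proves \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:minimax}(b)}\label{app:lower}

It suffices to prove the two terms separately.

\subsection{The latent term}

Take $S=I$ and $\theta_j^2=c_0\min\{1/p,1/(n\gamma_j)\}$, with $c_0\le1/4$ a small
constant. For $\omega\in\{\pm1\}^{(p-r)\times r}$, put
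\[
M_\omega=\omega\diag(\theta_j),\qquad
B_\omega=\begin{pmatrix}I_r\\M_\omega\end{pmatrix}\diag(\sqrt{\gamma_j}),\qquad
G=B_\omega B_\omega^T.
\]
Call $\omega$ \emph{good} if $\|M_\omega\|\le1$. In that case
$\diag(\gamma)\preceq B_\omega^TB_\omega\preceq2\diag(\gamma)$, so the model lies
in $\cP(\gamma)$. A uniform sign matrix has $\E\|\omega\|\le C\sqrt p$
\cite{vershynin}. So, for small $c_0$, it is good with probability at least $7/8$.

Let $\omega,\omega'$ be good, and abbreviate $M=M_\omega$ and $M'=M_{\omega'}$.
The matrix $L_\omega=I-\Theta_\omega$ has the same range as $B_\omega$, and its
nonzero eigenvalues $g_j/(1+g_j)$ are at least $1/2$. The matrix $K=(-M',\,I)$ has
norm at most $\sqrt2$ and annihilates $L_{\omega'}$. Using the orthonormal basis
$\binom IM(I+M^TM)^{-1/2}$ of the range of $L_\omega$, we get
\[
\sqrt2\,\|\Theta_\omega-\Theta_{\omega'}\|_F\ge\|KL_\omega\|_F
\ge\tfrac12\|(M-M')(I+M^TM)^{-1/2}\|_F\ge\frac{\|M-M'\|_F}{2\sqrt2}.
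\]
Given any estimator, let $\hat\omega$ be a good matrix minimizing
$\|\Theta_{\hat\omega}-\hT\|_F$. For good $\omega$ it follows that
$\|M_{\hat\omega}-M_\omega\|_F\le8\|\hT-\Theta_\omega\|_F$.

Each sample is $B_\omega z+e$, with $z$ and $e$ independent standard Gaussian
vectors. Even if all the $z$'s are revealed, flipping one sign in column $j$ gives
divergence $2n\gamma_j\theta_j^2\le2c_0$. By Pinsker's inequality, the total
variation distance is at most $1/2$. Under a uniform $\omega$, each entry of
$\hat\omega$ is therefore wrong with probability at least $1/4$.

The loss $\|M_{\hat\omega}-M_\omega\|_F^2$ is at most
$D=4(p-r)\sum_j\theta_j^2$, and its mean is at least $D/4$. Matrices that are not
good contribute at most $D/8$ to this mean. The maximal risk over good $\omega$ is
thus at least $D/512\ge c\,\pi(\gamma)$.

\subsection{The sparse term}\label{app:sparse}

We prove the bound $c\psi$ for any fixed, known $G$ supported on the first
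$\lfloor p/2\rfloor$ coordinates, for instance $G_{1,\gamma}$.

Put $d=\lfloor s/(2p)\rfloor$, $\ell=\lfloor p/(4d)\rfloor\ge p^\alpha/4$ and
$E=d^2\ell$. Then $s/32\le E\le s/8$ and $p/8\le d\ell\le p/4$. Consider the
bipartite graphs whose biadjacency matrix is a $d\times d$ array of
$\ell\times\ell$ permutation matrices. They are $d$-regular, have $E$ edges, and
fit on the last $\lceil p/2\rceil$ coordinates.

There are $(\ell!)^{d^2}\ge(\ell/3)^E$ such graphs. At most $2^E\ell^{E/2}$ of
them share at least $E/2$ edges with a given one. Greedy selection gives
$(\sqrt\ell/6)^E\ge\exp(cE\log p)$ graphs, any two of which share fewer than
$E/2$ edges.

Sign each graph as in (F6), obtaining a matrix $A$. Set $S=I+\theta A$ with
$\theta^2=c_1\min\{1/d,\log p/n\}$. For $c_1\le1/16$ we have $S\in\cS$. Each model
is block diagonal, and its first block does not depend on the graph. So distinct
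precision matrices have squared distance at least $\theta^2E\asymp\psi$. By (F4),
the divergence of the $n$ samples from the model with $S=I$ is at most
$8n\theta^2E\le8c_1E\log p$. For small $c_1$, Fano's inequality gives risk at
least $c\psi$. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Put $R=p^{-\epsilon}r\nu/n$. Suppose a polynomial-time estimator has maximal risk
below $R$ for infinitely many $p$. All limits below are along these $p$.

If $\nu<p^\epsilon$, then $R\le1$ and $\psi\ge3\log p$. For large $p$ this
contradicts Appendix~\ref{app:sparse}. So we may assume $\nu\ge p^\epsilon$. Set
\[
N=\lfloor\nu/2\rfloor,\quad k=\lfloor N^{1/2-\epsilon/10}\rfloor,\quad
\mu=\frac1{\log p},\quad a=\frac{\mu}{16\sqrt n},\quad\theta=ak,\quad
h=\lceil p^{-\epsilon/2}r\rceil.
\]
For large $p$ we have $\theta^2\ge p^{-\epsilon/4}\nu/n$ and
$h\le2p^{-\epsilon/2}\nu$. Also $k=o(\sqrt n)$. Therefore
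\begin{equation}\label{eq:scales}
\theta\log p\to0,\qquad R=o(h\theta^2),\qquad h/n=o(\theta^2).
\end{equation}

We construct a test for a planted $k$-clique on $N$ vertices. It runs in time
polynomial in $p$, and hence in $N$. Several times we replace the joint law of the
hidden and generated variables by one at total variation distance $o(1)$. Each
replacement changes the error probabilities by $o(1)$.

\paragraph{The prior.}
Let $\mathcal U$ be the following law on $\{0,\pm1\}^p$. Draw a size from
$\mathrm{Bin}(k,1/2)$, then a uniform support of that size among the last
$q=\lceil p/2\rceil$ coordinates, then independent uniform signs. Draw
$u_1,\dots,u_h\sim\mathcal U$ and $a_1,\dots,a_h$ uniform on $[a,2a]$, all
independently. Put
\begin{equation}\label{eq:prior}
S=I-\sum_{j\le h}\sqrt{a_j}\,(v_ju_j^T+u_jv_j^T).
\end{equation}
This matrix has at most $p+2hbk\le s$ nonzero entries. The $v_j$ are orthonormal
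and vanish on the last $q$ coordinates, so
$\|S-I\|^2=\|\sum_ja_ju_ju_j^T\|$. Since
$\sum_j\E u_ju_j^T\preceq\frac{hk}{2q}I\preceq kI$, (F5) bounds this norm by
$2\theta\log p=o(1)$ with probability $1-o(1)$. Thus $S\in\cS$ with probability
$1-o(1)$. The same holds if one term of \eqref{eq:prior} is omitted.

\paragraph{Step 1: from a graph to a Gaussian matrix.}
Write an independent fair bit on each diagonal entry of the adjacency matrix.
Resample, as fair bits, all edges at vertices whose diagonal bit is $0$. Let
$u\in\{0,1\}^N$ indicate the clique vertices whose diagonal bit is $1$, with $u=0$
under the null. Under the null, all entries on and above the diagonal are
independent fair bits.

Under the alternative, $\|u\|^2\sim\mathrm{Bin}(k,1/2)$. Given $u$, the entries
with $u_iu_j=1$ equal $1$. The other entries above the diagonal are independent
fair bits, independent of the diagonal. The other diagonal entries are
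exchangeable with sum $\mathrm{Bin}(N-k,1/2)$. Their distance from independent
fair bits is therefore the distance between this law and
$\mathrm{Bin}(N-\|u\|^2,1/2)$, which is $O(k/\sqrt N)=o(1)$. We treat them as
independent and fair.

Let $\varphi$ be the standard normal density. For $i\le j$, replace a bit $1$ by
$y_{ij}\sim\cN(\sqrt2\mu,1)$. Replace a bit $0$ by a draw $y_{ij}$ from the
density proportional to $(2\varphi(x)-\varphi(x-\sqrt2\mu))_+$, using rejection
sampling. The truncated negative part lies in $x>\log2/(\sqrt2\mu)$ and has mass
$p^{-\omega(1)}$. So a fair bit becomes $\cN(0,1)$ up to distance
$p^{-\omega(1)}$.

With fresh standard normals $\xi_{ij}$, set $Y_{ij}=(y_{ij}+\xi_{ij})/\sqrt2$ for
$i\le j$, and $Y_{ji}=(y_{ij}-\xi_{ij})/\sqrt2$ for $i<j$. Up to distance $o(1)$,
\[
Y=\mu uu^T+W,
\]
where $W$ has independent standard normal entries and is independent of $u$.

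\paragraph{Step 2: from the matrix to samples.}
Draw $\tau$ uniformly from $[a,2a]$ and put $\sigma=2\tau/\mu\le1/(4\sqrt n)$.
Draw standard Gaussian matrices $Z,W'\in\R^{N\times2n}$. By (F1),
$\sigma\|Z\|\le1$ with probability $1-o(1)$; otherwise the test answers
arbitrarily. Form
\[
Z+\sigma YZ+W'(I-\sigma^2Z^TZ)^{1/2}=(I+2\tau uu^T)Z+W'',
\]
where $W''=\sigma WZ+W'(I-\sigma^2Z^TZ)^{1/2}$. Given $(Z,u,\tau)$, the rows of
$W''$ are independent $\cN(0,I_{2n})$. Hence, given $(u,\tau)$ and up to distance
$o(1)$, the columns of the displayed matrix are independent centered Gaussians
with covariance
\[
(I+2\tau uu^T)^2+I=2I+4t\,uu^T,\qquad t=\tau+\tau^2\|u\|^2.
\]
Place the $N$ rows at uniformly random distinct positions among the last $q$
coordinates, and multiply them by independent uniform signs. Fill the other $p-N$
rows with independent $\cN(0,2)$ entries. Write $u$ for the embedded vector. Given
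$(u,\tau)$, we now have independent samples
$z_1,\dots,z_{2n}\sim\cN(0,2I_p+4t\,uu^T)$. Under the null $u=0$. Under the
alternative $u\sim\mathcal U$, independently of $\tau$.

\paragraph{Step 3: hiding the vector in an LVGGM.}
Choose $J$ uniformly from $\{1,\dots,h\}$, and draw $(u_j,a_j)_{j\ne J}$ from the
prior. Let $S_0$ be \eqref{eq:prior} without its $J$th term. This matrix is known
to the test. It lies in $\cS$ with probability $1-o(1)$; otherwise the test
answers arbitrarily. For $i\le n$, put
\[
x_i=\tfrac12S_0^{-1}z_i+\zeta_i,\qquad
\zeta_i\sim\cN\big(0,\ G+S_0^{-1}-\tfrac12S_0^{-2}\big),
\]
with the $\zeta_i$ independent. Their covariance is positive semidefinite because
$S_0\succeq I/2$. With $w=S_0^{-1}u$, the $x_i$ have covariance
\[
\Sigma_0=G+S_0^{-1}+t\,ww^T.
\]

We claim that under the alternative this is close to sampling from the prior. For
the analysis only, define
\[
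v=v_J,\qquad\kappa=u^Tw\le2k,\qquad u_J=u,\qquad a_J=\frac{t}{1+t\kappa},
\]
and let $S$ be given by \eqref{eq:prior}. Given $J$, $u$ and the other pairs, the
map $\tau\mapsto a_J$ satisfies $a_J/\tau=1+O(\theta)$ and has derivative
$1+O(\theta)$. So the conditional law of $a_J$ is within $O(\theta)$ of the
uniform law on $[a,2a]$.

We have $S_0v=v$ and $v^Tu=v^Tw=0$. Multiplying by
$S=S_0-\sqrt{a_J}(vu^T+uv^T)$ verifies that
\[
S^{-1}=S_0^{-1}-vv^T+(1+t\kappa)(v+\sqrt{a_J}\,w)(v+\sqrt{a_J}\,w)^T.
\]
Thus $\Sigma=G+S^{-1}$ satisfies
\[
\Sigma-\Sigma_0=t\kappa\,vv^T+(1+t\kappa)\sqrt{a_J}\,(vw^T+wv^T).
\]
Now $\Sigma_0v=(1+\gamma_J)v$ with $\gamma_J\ge n$, and $\Sigma_0\succeq I/2$.
Also $t\kappa$ and $a_J\|w\|^2$ are $O(\theta)$. Hence
\[
\|\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}\|_F^2\le C\theta/n.
\]
By (F4) and Pinsker's inequality, $n$ samples with covariance $\Sigma_0$ are
within $o(1)$ of $n$ samples with covariance $\Sigma$.

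Consequently, the law of $(J,(u_j,a_j)_{j\le h},x_1,\dots,x_n)$ is within $o(1)$
of the following \emph{ideal law}. The pairs follow the prior, the samples follow
the resulting LVGGM, and $J$ is uniform and independent of both.

\paragraph{Step 4: the estimator locates the vector.}
Run the estimator on $x_1,\dots,x_n$. Let $\widehat M$ be the last $q\times q$
block of $I-\hT$. Let $P$ project onto its top $h$ left singular vectors, and
regard $P$ as acting on the last $q$ coordinates.

Work under the ideal law. We have $v_i^TSv_j=\mathbf 1\{i=j\}$. Moreover
$Sv_j=v_j-\sqrt{a_j}\,u_j$ for $j\le h$, and $Sv_j=v_j$ for $j>h$. By the Woodbury
identity, the last block of $I-\Theta$ is
\[
M=\sum_{j\le h}\frac{\gamma_j}{1+\gamma_j}\,a_ju_ju_j^T.
\]
Since $\rank M\le h$, the Eckart--Young theorem gives
$\|(I-P)\widehat M\|_F\le\|\widehat M-M\|_F$. Therefore
\[
\frac a2\sum_{j\le h}\|(I-P)u_j\|^2\le\tr((I-P)M)
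\le\sqrt h\,\|(I-P)M\|_F\le2\sqrt h\,\|\hT-\Theta\|_F.
\]
Using the independence of $J$ and \eqref{eq:scales}, we get
\[
\E\big[\|(I-P)u_J\|^2\,\mathbf 1\{S\in\cS\}\big]
\le\frac{4\sqrt R}{a\sqrt h}=4k\sqrt{\frac{R}{h\theta^2}}=o(k).
\]
Also $\|u_J\|^2\ge k/3$ with probability $1-o(1)$. So $\|Pu_J\|^2\ge k/4$ with
probability $1-o(1)$. By Step~3, the same is true of $\|Pu\|^2$ in the simulation
under the alternative.

\paragraph{Step 5: the test.}
Use the remaining samples to compute
\[
T=\frac1n\sum_{i=n+1}^{2n}\|Pz_i\|^2-2h,
\]
and declare a clique if $T>\theta/2$. Given $(u,\tau)$, these samples are
independent of $P$. Given $(u,\tau,P)$, the statistic has mean $4t\|Pu\|^2$ and
variance at most $Ch/n=o(\theta^2)$. The mean is zero under the null. Under the
alternative it is at least $\theta$ with probability $1-o(1)$. By Chebyshev's
inequality both error probabilities tend to zero, contradicting
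Assumption~\ref{ass:pc}. \qed

\section{Proof of Theorem~\ref{thm:easy}}\label{app:easy}

If $n\le\log p$, then $\psi=p$ and $\hT=I$ suffices. Otherwise construct $V$,
$\Phi$ and $Y$ as in Appendix~\ref{app:small}, and condition on an $X_1$
satisfying \eqref{eq:good}. For large $C_1$ we have $k=r$, and \eqref{eq:VTV}
gives $V^T\Theta V\preceq I/4$.

We claim that $\Phi\succeq I/4$. Let $x$ be a unit vector orthogonal to $V$. The
span of $V$ and $x$ has dimension $r+1$, so it contains a unit vector
$y=Va+\beta x$ with $Ly=0$. By the triangle and Cauchy--Schwarz inequalities,
\[
\tfrac12\le y^T\Theta y\le\big(\tfrac12\|a\|+|\beta|\sqrt{x^T\Theta x}\big)^2
\le\tfrac14+x^T\Theta x.
\]
This proves the claim.

Let $Z\in\R^{r\times N}$ be a fresh standard Gaussian matrix. By
\eqref{eq:resid}, the columns of $V_\perp Y+VZ$ are independent centered Gaussians
with covariance $K=V_\perp\Phi^{-1}V_\perp^T+VV^T\preceq4I$. Applying
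\eqref{eq:schur} to $\Sigma$ gives
\[
K-S^{-1}=G-\Sigma V(V^T\Sigma V)^{-1}V^T\Sigma+VV^T.
\]
This matrix has rank at most $3r$ and norm at most $4$, so
$\|K-S^{-1}\|_F\le7\sqrt r$. Let $\widehat K$ be the sample covariance of these
columns. By (F2) and a union bound,
$\|\widehat K-K\|_\infty\le\lambda:=C\sqrt{\log p/n}$ with probability at least
$1-1/p$.

Let $\hT$ solve, to additive accuracy $1$, the convex program
\[
\min_{I/2\,\preceq\,T\,\preceq\,2I}\ \langle\widehat K,T\rangle-\log\det T+\lambda\|T\|_1.
\]
This takes polynomial time. The rest is the usual decomposability
argument~\cite{nrwy}. On the feasible set, $-\log\det$ is $1/4$-strongly convex.
Comparing $\hT$ with $S$ gives, for $\Delta=\hT-S$,
\[
\tfrac18\|\Delta\|_F^2
\le1-\langle\widehat K-S^{-1},\Delta\rangle+\lambda(\|S\|_1-\|\hT\|_1)
\le1+(7\sqrt r+2\lambda\sqrt s)\|\Delta\|_F.
\]
Since $\|S-\Theta\|_F^2\le4r$, we get $\|\hT-\Theta\|_F^2\le C(r+s\log p/n)$. The
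excluded events have probability at most $C/n$, and the loss never exceeds $4p$.
Taking expectations completes the proof. \qed

\end{document}
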